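# Newton's Method on the Exponential Barrier: A Line Search with an Iteration Bound Nearly Linear in Dimension and Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting minimizes an exponential barrier function, and the usual solver for barrier functions is Newton's method. For sums of exponentials, however, the published iteration bounds for the unmodified Newton direction are exponential in $R$, the amount by which a margin can vary over a sublevel set. Polynomial bounds have required a trust region or regularization. We show that a change of the step size suffices: backtracking is cut off at a floor, below which a step may raise the objective slightly. Given upper bounds on the initial error and on a logarithm of the problem parameters, the method reaches accuracy $\varepsilon$ in $JR$ iterations times two logarithmic factors, where $J$ is the number of variables. The same holds for logistic regression on $N$ unweighted examples, with $O(N)$ additional iterations. Outside the logarithms, $R$ can be replaced by an affine invariant $P\le R$, which for AdaBoost's loss on separable data is at most the inverse margin. Each of the factors $J$ and $P$ is necessary, up to logarithms, for step sizes in $[0,1]$ that stay in the sublevel set. The bounds assume exact arithmetic and are not polynomial in the bit size of the data.

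## 1 Introduction

Rätsch, Warmuth, Mika, Onoda, Lemm and Müller [18] identified AdaBoost [10] and Arc-GV as coordinate-wise minimizers of an exponential barrier function. Their aim was to make the tools of barrier optimization available to Boosting. The main such tool is Newton's method, whose complexity on the Log-Barrier is well understood [17]. That theory does not cover the Exp-Barrier or the logistic loss, where Newton's method is known as iteratively reweighted least squares. Fast local convergence is known for these functions [7, 2, 20], but the global picture is much weaker.

Let $R$ be the amount by which a margin can vary over a sublevel set of the objective. If one may *change the direction*, by a trust region [6, 14] or by regularization [16, 8], then about $R\log(1/\varepsilon)$ iterations suffice. Acceleration gives exponent $2/3$ for the diameter in a Euclidean norm [4, 8]. For the *Newton direction itself*, the global rates we know of depend on how much the Hessian varies over the sublevel set, or on smoothness constants measured in the Hessian norm [14, 12, 19]. For our losses these quantities can be exponential in $R$. Karimireddy, Stich and Jaggi [14] asked whether a line search can replace the trust region. They argued that it cannot, using an example in which even the optimal step size is exponentially small. On general strictly convex functions, Newton's method with a line search need not converge to the minimizer at all [13].

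This paper makes two contributions. (a) We give a step size rule with which the unmodified Newton direction needs only $O(JP)$ iterations, up to two logarithmic factors, on a linear function plus a sum of exponentials in $J$ variables (Theorem 5). Here $P\le R$ compares the error with the squared Newton decrement. Unweighted logistic terms are covered at an additive cost proportional to the initial error. So a line search can replace the trust region, at the price of a factor of about $J$. (b) We show that neither $J$ nor $P$ can be removed from the bound by any choice of step sizes in $[0,1]$ that stays in the sublevel set (Propositions 10 and 11).

The idea is as follows. A Newton step is cut short when it runs into examples whose weights were too small to appear in the Hessian. A descent method has to stop while these weights are still tiny. We go a little further, until the weights reach a prescribed level, and accept a small increase of the objective. The Hessian then retains these examples until the iterates have moved far enough to pay for the increase.

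Non-monotone line searches go back to [11]. Charging unproductive iterations to a growing potential is the scheme of width reduction [5, 1], where the algorithm adds artificial weights to the linear system. Our potential is a relative of the volumetric one of [21]. What is new here is that the weights are created by the step size alone.

## 2 Boosting and Newton's Method

In this section we fix the class of objective functions and the quantities that enter the bounds.

### 2.1 Problem definition

We minimize

$$E(\boldsymbol\alpha)=\mathbf c^\top\boldsymbol\alpha+\sum_{n=1}^N\ell_n(U_n\boldsymbol\alpha),\qquad \boldsymbol\alpha\in\mathbb R^J, \tag{1}$$

where $U_n$ is the $n$-th row of a matrix $U\in\mathbb R^{N\times J}$ of rank $J$. We assume $E^*:=\inf E>-\infty$ and call $E-E^*$ the *error*. In Boosting $U_{nj}=y_nh_j(\mathbf x_n)$, so $U_n\boldsymbol\alpha$ is the unnormalized margin of the $n$-th example. The Exp-Barrier function of a linear program also has the form (1), with the barrier parameter $\beta$ absorbed into $U$ and the $\ell_n$.

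A $C^3$ function $\ell$ with $\ell''>0$ is *admissible with limit* $\bar b\in(0,\infty]$ if it has two properties.

**(A1)** $|\ell'''|\le\ell''$.

**(A2)** Whenever $B:=\ell(m+x)-\ell(m)-\ell'(m)x$ is at most $2\bar b$,
$$B\le14\left(\ell''(m)\,x^2+\ell''(m+x)\min(1,x^2)\right).$$

Condition (A1) is from [2]. Condition (A2) says that a large deviation from the quadratic model leaves curvature at the end point. Except in Appendix A, all $\ell_n$ are admissible with a common limit $\bar b$.

**Lemma 1.** *The losses $ae^{-m}$ and $a(m-m_0)^2$ with $a>0$ are admissible with $\bar b=\infty$. The logistic loss $a\ln(1+e^{m_0-m})$ with $a\ge1$ is admissible with $\bar b=1/5$.*

*Proof.* Condition (A1) follows by differentiation, and (A2) is immediate for the squared loss. For the exponential loss, $B\le\ell''(m)x^2/2$ if $x\ge0$. If $x<0$, then
$$B=\ell''(m+x)\int_0^{|x|}se^{-s}\,ds\le\ell''(m+x)\min(1,x^2).$$

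For the logistic loss it suffices to treat $a=1$, $m_0=0$. Then $\ell''(y)=e^y/(1+e^y)^2$ is even, so we may assume $x>0$. With $m'=m+x$ we have $B=\int_m^{m'}(m'-y)\ell''(y)\,dy$. If $x\le1$ or $m\ge-1$, then $\ell''\le e\,\ell''(m)$ on $[m,m']$, and $B\le2\ell''(m)x^2$.

Let $x>1$ and $m<-1$. If $m'\ge1$, then $B\ge\int_{-1}^1(1-y)\ell''(y)\,dy=\frac{e-1}{e+1}>\frac25$, which is excluded. Hence $m'<1$, and $\ell''(y)\le e^y$ gives
$$B\le e^{m'}=(1+e^{m'})^2\,\ell''(m')\le14\,\ell''(m').\qquad\square$$

### 2.2 The Newton step

The *weights* at $\boldsymbol\alpha$ are $w_n=\ell_n''(U_n\boldsymbol\alpha)$. For the exponential loss they are the unnormalized example weights of AdaBoost. The Hessian, the Newton direction and the Newton decrement $\lambda$ are given by

$$H=U^\top\mathrm{diag}(\mathbf w)\,U,\qquad \Delta=-H^{-1}\nabla E,\qquad \lambda^2=-\nabla E^\top\Delta=\sum_nw_n(U_n\Delta)^2 .$$

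The height of $E$ above its tangent along the Newton ray is

$$B(t)=E(\boldsymbol\alpha+t\Delta)-E(\boldsymbol\alpha)+t\lambda^2 .$$

It is continuous and increasing for $t\ge0$, with $B(0)=0$. A step size passes the *Armijo test* if it lowers $E$ by at least $t\lambda^2/4$, that is, if

$$B(t)\le\tfrac34t\lambda^2 . \tag{2}$$

By (A1), a change of a margin by $x$ changes its weight by a factor between $e^{-|x|}$ and $e^{|x|}$. With $M=\|U\Delta\|_\infty$ this gives

$$B(t)\le t^2\lambda^2\int_0^1(1-s)e^s\,ds\le\tfrac34t^2\lambda^2\qquad\text{for }0\le t\le1/M. \tag{3}$$

So (2) holds for $t\le\min(1,1/M)$. The difficulty is that $M$ can be exponentially large. For $E(\alpha)=e^\alpha-\alpha$ at $\alpha=-r$ we have $M=e^r-1$.

### 2.3 Parameters

Let $\boldsymbol\alpha^0$ be the starting point, let $G>0$ be an upper bound on its error, and put

$$\Omega=\{\boldsymbol\alpha:E(\boldsymbol\alpha)\le E^*+3G\}.$$

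We use finite constants $P\ge1$, $D\ge1$ and $S$ such that, for all $\boldsymbol\alpha\in\Omega$,

$$E(\boldsymbol\alpha)-E^*\le P\lambda^2,\qquad \sum_nw_n\le S, \tag{4}$$

$$\|tU\Delta\|_\infty\le D\quad\text{whenever }0\le t\le1\text{ and }\boldsymbol\alpha+t\Delta\in\Omega. \tag{5}$$

Only the logarithms of $D$ and $S$ will enter the main bound. The set $\Omega$ may be unbounded. If it is bounded, we define its diameter as

$$R=\max\Big(1,\ \max_{\boldsymbol\alpha,\boldsymbol\alpha'\in\Omega}\|U(\boldsymbol\alpha-\boldsymbol\alpha')\|_\infty\Big).$$

**Lemma 2 (along the lines of [6, 14]).** *If $\Omega$ is bounded, one can take $P=D=R$.*

*Proof.* The claim for $D$ is clear. Let $\boldsymbol\alpha^*$ be a minimizer and $\mathbf v=(\boldsymbol\alpha^*-\boldsymbol\alpha)/R$. By convexity, $E(\boldsymbol\alpha+\mathbf v)\le E(\boldsymbol\alpha)-(E(\boldsymbol\alpha)-E^*)/R$. Since $\|U\mathbf v\|_\infty\le1$ and $\int_0^1(1-s)e^{-s}ds=1/e$, condition (A1) gives
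$$E(\boldsymbol\alpha+\mathbf v)-E(\boldsymbol\alpha)\ge\nabla E^\top\mathbf v+\tfrac1e\mathbf v^\top H\mathbf v\ge-\tfrac e4\lambda^2 .$$
Hence $E(\boldsymbol\alpha)-E^*\le R\lambda^2$. $\square$

## 3 A Line Search with a Floor

### 3.1 The algorithm

Algorithm 1 is Newton's method with backtracking and one additional scalar, the *budget* $b$. Backtracking stops when the predicted gain $t\lambda^2$ falls to the order of $b$. If the Armijo test still fails, the step ends where $E$ lies about $b$ above its tangent.

---

**Algorithm 1** Newton's method with a floor

**argument:** starting point $\boldsymbol\alpha^0$, error bound $G$, limit $\bar b$, parameter $K\ge1$

**returns:** iterates $\boldsymbol\alpha^1,\boldsymbol\alpha^2,\dots$

Set $b_{-1}=\min(\bar b,\ G/(40K))$. For $k=0,1,2,\dots$ do:

1. Compute $\Delta$ and $\lambda$ at $\boldsymbol\alpha^k$. Stop if $\lambda=0$.
2. Set $b_k=\min(b_{k-1},\ 10^{-8}\lambda^2/K)$ and $t=1$.
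3. While (2) fails and $t\lambda^2\ge12b_k$, halve $t$.
4. If (2) still fails, decrease $t$ to a value with $b_k\le B(t)\le2b_k$.
5. Set $\boldsymbol\alpha^{k+1}=\boldsymbol\alpha^k+t\Delta$.

---

We call an iteration *blocked* if line 4 changes $t$, and *regular* otherwise. After line 3 we always have $t\lambda^2\ge6b_k$. If (2) fails there, then $B(t)>4b_k$, so the value required in line 4 exists. The final step size therefore satisfies

$$\text{regular:}\quad t\lambda^2\ge6b_k,\qquad E(\boldsymbol\alpha^{k+1})\le E(\boldsymbol\alpha^k)-t\lambda^2/4; \tag{6}$$

$$\text{blocked:}\quad t\lambda^2<12b_k,\qquad b_k\le B(t)\le2b_k . \tag{7}$$

A blocked step raises $E$ by at most $2b_k$. By (3), the full step is taken whenever $M\le1$, so local quadratic convergence is retained.

The line search needs $O(\log(2+M))$ evaluations of $E$. For line 3 this follows from (3). In line 4, every acceptable $t$ has $t^2\lambda^2<b_k\le B(t)$, so $t>1/M$ by (3). By (A1), the derivative of $\ln B(t)$ is at most $2/t+M$. The acceptable values thus form an interval of length at least $(\ln2)/(3M)$, which bisection finds.

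### 3.2 A potential for the weights

We need a measure of how many directions the current weights restrain. Write $\|\mathbf v\|=\|U\mathbf v\|_\infty$, which is a norm on $\mathbb R^J$. Let $\mu$ be the probability measure with density proportional to $\exp(-\|\mathbf v\|/D)$. For $\mathbf a\in\mathbb R^N$ with $\mathbf a\ge\mathbf 0$, define

$$q_{\mathbf a}(\mathbf v)=\sum_na_n\min\big(1,(U_n\mathbf v)^2\big),\qquad \Psi(\mathbf a)=-\ln\int e^{-q_{\mathbf a}}\,d\mu .$$

The potential $\Psi$ is non-negative and non-decreasing in $\mathbf a$. It is used only in the analysis. Without the truncation at 1 it would behave like a log-determinant of the Hessian. The truncation is what keeps $D$ inside a logarithm. Since $\min(1,|\cdot|)$ is subadditive, Minkowski's inequality shows that the even function $\sqrt{q_{\mathbf a}}$ is subadditive.

**Lemma 3.** $\Psi(\mathbf a)\le2+J\ln(JD)+\frac J2\ln\max\big(1,\sum_na_n\big)$.

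*Proof.* Let $V$ be the volume of the unit ball of $\|\cdot\|$. The normalizing constant of $\mu$ is $J!\,D^JV$. Put $r=\max(1,\sum_na_n)^{-1/2}\le D$. On the ball of radius $r$ we have $q_{\mathbf a}\le1$ and $\|\mathbf v\|/D\le1$. So the integral is at least $e^{-2}r^J/(J!\,D^J)$, and $J!\le J^J$. $\square$

The next lemma is the core of the argument. The loss of potential in a step is controlled by the length of the step in the *old* weights, however far the margins move. A step that is short in the old weights and long in the new ones gains a constant.

**Lemma 4.** *Let $\mathbf d\in\mathbb R^J$ and $\mathbf x=U\mathbf d$. Let $\mathbf a,\mathbf a'\ge\mathbf 0$ satisfy $a_n'\ge a_ne^{-|x_n|}$ for all $n$, and put $\eta=(\sum_na_nx_n^2)^{1/2}$. Assume $\Psi(\mathbf a)\le K$, where $K\ge1$. Then:*

*(i) $\Psi(\mathbf a')\ge\Psi(\mathbf a)-2\eta\sqrt K$.*

*(ii) If also $\|\mathbf d\|\le D$, $\eta\sqrt K\le0.011$ and $q_{\mathbf a'}(\mathbf d)\ge4.5$, then $\Psi(\mathbf a')\ge\Psi(\mathbf a)+0.09$.*

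*Proof.* Let $\bar{\mathbf a}$ be the component-wise minimum of $\mathbf a$ and $\mathbf a'$. Let $\pi$ be the probability measure proportional to $e^{-q_{\bar{\mathbf a}}}d\mu$. By Jensen's inequality,

$$\mathbb E_\pi\,q_{\bar{\mathbf a}}\le\ln\mathbb E_\pi\,e^{q_{\bar{\mathbf a}}}=\Psi(\bar{\mathbf a})\le K. \tag{8}$$

(i) We have $0\le a_n-\bar a_n\le a_n|x_n|$. By the Cauchy–Schwarz inequality, for every $\mathbf v$,
$$q_{\mathbf a}(\mathbf v)-q_{\bar{\mathbf a}}(\mathbf v)\le\sum_na_n|x_n|\min(1,|U_n\mathbf v|)\le\eta\sqrt{q_{\mathbf a}(\mathbf v)}.$$
This implies $\sqrt{q_{\mathbf a}}\le\sqrt{q_{\bar{\mathbf a}}}+\eta$, and hence $q_{\mathbf a}-q_{\bar{\mathbf a}}\le\eta\sqrt{q_{\bar{\mathbf a}}}+\eta^2$. By Jensen's inequality and (8),
$$\Psi(\mathbf a)-\Psi(\bar{\mathbf a})=-\ln\mathbb E_\pi\,e^{-(q_{\mathbf a}-q_{\bar{\mathbf a}})}\le\eta\sqrt K+\eta^2 .$$
The left side is also at most $K$. Using the first bound if $\eta\le\sqrt K$ and the second otherwise, we get

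$$\Psi(\bar{\mathbf a})\ge\Psi(\mathbf a)-2\eta\sqrt K. \tag{9}$$

Since $\Psi(\mathbf a')\ge\Psi(\bar{\mathbf a})$, this proves (i).

(ii) Let $\mathbf g=\mathbf a'-\bar{\mathbf a}\ge\mathbf 0$ be the weight gained. As $q_{\bar{\mathbf a}}(\mathbf d)\le\eta^2$, we have $q_{\mathbf g}(\mathbf d)\ge4$. Put
$$A=\{\mathbf v:q_{\mathbf g}(\mathbf v)<1\},\qquad p=1-\pi(A).$$
For $\mathbf v\in A$, subadditivity gives $\sqrt{q_{\mathbf g}(\mathbf v+\mathbf d)}>2-1$. So $A+\mathbf d$ is disjoint from $A$.

Let $A_0=\{\mathbf v\in A:q_{\bar{\mathbf a}}(\mathbf v)\le4K\}$. By (8) and Markov's inequality, $\pi(A_0)\ge\frac34-p$. For $\mathbf v\in A_0$,
$$q_{\bar{\mathbf a}}(\mathbf v+\mathbf d)-q_{\bar{\mathbf a}}(\mathbf v)\le4\eta\sqrt K+\eta^2\le0.05,\qquad \|\mathbf v+\mathbf d\|\le\|\mathbf v\|+D .$$
So the density of $\pi$ at $\mathbf v+\mathbf d$ is at least $e^{-1.05}>\frac13$ times its density at $\mathbf v$. Therefore $p\ge\pi(A_0+\mathbf d)\ge\frac13(\frac34-p)$, that is, $p\ge\frac3{16}$. It follows that
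$$\Psi(\mathbf a')-\Psi(\bar{\mathbf a})=-\ln\mathbb E_\pi\,e^{-q_{\mathbf g}}\ge p\,(1-e^{-1})>0.118 .$$
By (9), $\Psi(\bar{\mathbf a})\ge\Psi(\mathbf a)-0.022$. Adding the two bounds proves (ii). $\square$

### 3.3 Convergence

**Theorem 5.** *Let the losses in (1) be admissible with limit $\bar b$, and let $P,S,D$ satisfy (4) and (5). Let $0<\varepsilon\le\min(G,\bar b)$. Suppose we run Algorithm 1 with $K=JL$, where*

$$L\ge20+4\ln\big(JDP\,(1+S/\varepsilon)\big). \tag{10}$$

*Then it finds an iterate with $E(\boldsymbol\alpha^k)-E^*\le\varepsilon$ for some*

$$k\le2\cdot10^8\,J\,P\,L\,\ln\frac{2G}{\varepsilon}+\frac{2G}{\bar b}.$$

*All iterates up to this one lie in $\Omega$. For sums of exponentials the last term is zero.*

*Proof.* We follow the algorithm as long as all iterates have error greater than $\varepsilon$. Let $\mathbf w^k$ and $\lambda_k$ be the weights and the decrement at $\boldsymbol\alpha^k$, and put

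$$\mathbf a^k=\frac{70\,\mathbf w^k}{b_k},\qquad W_k=E(\boldsymbol\alpha^k)-E^*+40\,b_k\big(K-\Psi(\mathbf a^k)\big).$$

*Step 1: the potential is at most $K$.* Suppose $\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^k$ lie in $\Omega$ and have error greater than $\varepsilon$. By (4), $\lambda_j^2>\varepsilon/P$ for $j\le k$, so $b_k\ge10^{-8}\varepsilon/(PK)$. Thus $\sum_na^k_n\le7\cdot10^9PKS/\varepsilon$. With $Z=JDP(1+S/\varepsilon)$, Lemma 3 gives

$$\Psi(\mathbf a^k)\le J\big(14+\tfrac32\ln Z+\tfrac12\ln L\big)\le JL=K. \tag{11}$$

The second inequality uses (10) and $\frac12\ln L\le L/10$ for $L\ge20$. In particular, the error at $\boldsymbol\alpha^k$ is at most $W_k$. Also $W_0\le G+40Kb_{-1}\le2G$.

*Step 2: every iteration lowers $W$.* Assume in addition that $W_k\le2G$. An iteration raises $E$ by at most $2b_k\le G$, so $\boldsymbol\alpha^{k+1}\in\Omega$. Write $b=b_k$ and $\lambda=\lambda_k$. We apply Lemma 4 to
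$$\mathbf d=t\Delta,\qquad\mathbf a=\mathbf a^k,\qquad\mathbf a'=70\,\mathbf w^{k+1}/b .$$
Its hypothesis on $\mathbf a'$ holds by (A1), and $\eta^2=70\,t^2\lambda^2/b$. Recall that $bK\le10^{-8}\lambda^2$. Let
$$W'=E(\boldsymbol\alpha^{k+1})-E^*+40\,b\,\big(K-\Psi(\mathbf a')\big).$$

In a regular iteration, Lemma 4(i) gives
$$40\,b\,\big(\Psi(\mathbf a)-\Psi(\mathbf a')\big)\le80\sqrt{70\,bK}\;t\lambda\le0.07\,t\lambda^2 .$$
By (6), $W'\le W_k-0.18\,t\lambda^2\le W_k-b$.

In a blocked iteration, (7) gives $\eta^2K\le70\cdot144\,bK/\lambda^2<0.011^2$, and (5) gives $\|\mathbf d\|\le D$. The quantity $B(t)$ is a sum of $N$ non-negative terms of the kind in (A2), each at most $2b\le2\bar b$. With $\mathbf x=U\mathbf d$ we obtain
$$b\le B(t)\le14\Big(t^2\lambda^2+\sum_nw_n^{k+1}\min(1,x_n^2)\Big)=\frac b5\big(\eta^2+q_{\mathbf a'}(\mathbf d)\big).$$
So $q_{\mathbf a'}(\mathbf d)\ge5-\eta^2\ge4.5$. Lemma 4(ii) now gives $W'\le W_k+2b-3.6\,b\le W_k-b$.

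Suppose $\boldsymbol\alpha^{k+1}$ still has error greater than $\varepsilon$. Then Step 1 applies to it. Since $b_{k+1}\le b$, we have $\mathbf a^{k+1}\ge\mathbf a'$, so $0\le K-\Psi(\mathbf a^{k+1})\le K-\Psi(\mathbf a')$. Hence

$$W_{k+1}\le W'\le W_k-b_k , \tag{12}$$

and the assumptions of both steps carry over to $k+1$.

*Step 3: counting.* Suppose $\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^T$ all have error greater than $\varepsilon$, so that $W_T>\varepsilon$. By (12), at most $2G/b_{-1}\le80K+2G/\bar b$ indices $k<T$ have $b_k=b_{-1}$.

For every other $k$ there is a $j\le k$ with $b_k=b_j=10^{-8}\lambda_j^2/K$. By (12) and (4),
$$W_k\le W_j\le P\lambda_j^2+40Kb_j=(10^8P+40)\,K\,b_k .$$
So such an iteration multiplies $W$ by at most $1-1/((10^8P+40)K)$. Altogether,
$$T\le80K+2G/\bar b+(10^8P+40)\,K\ln(2G/\varepsilon).$$
Since $\ln(2G/\varepsilon)\ge\ln2$, the number $T+1$ is at most the stated bound. $\square$

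The algorithm does not need to know $P$, $D$ or $S$. It needs an upper bound $L$ on the logarithm in (10). We have not tried to optimize the constants.

## 4 Consequences for Boosting

In this section $L$ is chosen within a constant factor of the right side of (10).

### 4.1 Logistic regression

**Corollary 6.** *Let $E(\boldsymbol\alpha)=\sum_n\ln(1+e^{-U_n\boldsymbol\alpha})$, $\boldsymbol\alpha^0=\mathbf 0$ and $G=N$. Assume that $\Omega$ is bounded, with diameter $R$. For $0<\varepsilon\le1/5$, Algorithm 1 reaches error $\varepsilon$ within*
$$O\Big(N+JR\,\log\frac{RN}\varepsilon\,\log\frac N\varepsilon\Big)$$
*iterations.*

*Proof.* Apply Theorem 5 with $P=D=R$, $S=N/4$ and $\bar b=1/5$, and use $J\le N$. $\square$

### 4.2 AdaBoost's loss

Now let $E(\boldsymbol\alpha)=\sum_ne^{-U_n\boldsymbol\alpha}$. Minimizing this function over the hypotheses found so far is the inner problem of the Totally Corrective Algorithm [15, 18]. The minimum need not be attained, so $R$ may be infinite. Nevertheless $P$ and $D$ are always finite.

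A *circuit* is a non-zero vector $\mathbf z$ with $U^\top\mathbf z=\mathbf 0$ and minimal support. Let $\kappa$ be the largest ratio $\|\mathbf z\|_1/|z_n|$ over all circuits and all $n$ with $z_n\ne0$. Put $\kappa=1$ if there is no circuit. For entries in $\{-1,0,1\}$, Cramer's rule and Hadamard's inequality give $\ln\kappa=O(J\log(2J))$. We use two known facts.

- Every solution of $U^\top\mathbf z=\mathbf 0$ is a sum of circuits whose non-zero entries have the same signs as the corresponding entries of $\mathbf z$ (see [9]).
- For positive weights, the minimizer of $\sum_nw_n(U_n\mathbf v-1)^2$ is a convex combination of the vectors $U_I^{-1}\mathbf 1$, where $U_I$ ranges over the invertible $J\times J$ submatrices of $U$ [3].

**Lemma 7.** *For AdaBoost's loss one can take $D=\kappa$ and $P=4+\kappa/2$. If some $\hat{\boldsymbol\alpha}$ has all margins in $[\gamma,1]$ with $\gamma>0$, one can also take $P=1/\gamma$.*

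*Proof.* The Newton direction is the weighted least squares solution in the second fact. For $n\notin I$ write $U_n=\mathbf y^\top U_I$. This relation is a circuit with entry 1 at $n$, so $|U_nU_I^{-1}\mathbf 1|\le\|\mathbf y\|_1\le\kappa$. For $n\in I$ the value is 1. Hence $\|U\Delta\|_\infty\le\kappa$.

Next let $\mathbf x=U\Delta$ and $z_n=w_n(1-x_n)$. The Newton equations say that $U^\top\mathbf z=\mathbf 0$. Since $x-1\le x^2/4$, the negative entries of $\mathbf z$ have total size at most $\lambda^2/4$. Decompose $\mathbf z$ as in the first fact and drop all circuits that have a negative entry. The remainder $\mathbf z'$ satisfies
$$U^\top\mathbf z'=\mathbf 0,\qquad0\le z_n'\le\max(z_n,0),\qquad\|\mathbf z-\mathbf z'\|_1\le\kappa\lambda^2/4 .$$
For every real $y$ we have $w_ne^{-y}+z_n'y\ge z_n'-z_n'\ln(z_n'/w_n)$. Summing this with $y=U_n\mathbf v$ gives a lower bound on $E(\boldsymbol\alpha+\mathbf v)$ that does not depend on $\mathbf v$. With $\ln u\le u-1$ it yields
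$$E(\boldsymbol\alpha)-E^*\le\sum_n\frac{(z_n'-w_n)^2}{w_n}.$$
If $z_n'\ge w_n$, then $z_n\ge z_n'$, and the $n$-th term is at most $w_nx_n^2$. If $z_n'<w_n$ and $|z_n-z_n'|\le w_n|x_n|$, it is at most $4w_nx_n^2$. In the remaining case it is at most $w_n-z_n'\le2|z_n-z_n'|$. So the sum is at most $(4+\kappa/2)\lambda^2$.

Finally, let $m_n=U_n\hat{\boldsymbol\alpha}\in[\gamma,1]$. Then $E^*=0$, and by the Cauchy–Schwarz inequality
$$\lambda^2\ge\frac{(\nabla E^\top\hat{\boldsymbol\alpha})^2}{\hat{\boldsymbol\alpha}^\top H\hat{\boldsymbol\alpha}}=\frac{(\sum_nw_nm_n)^2}{\sum_nw_nm_n^2}\ge\sum_nw_nm_n\ge\gamma E(\boldsymbol\alpha).\qquad\square$$

**Corollary 8.** *On AdaBoost's loss, with $\boldsymbol\alpha^0=\mathbf 0$, $G=N$ and $0<\varepsilon\le1/2$, Algorithm 1 reaches error $\varepsilon$ within*
$$O\Big(JP\,\log\frac{\kappa N}\varepsilon\,\log\frac N\varepsilon\Big)$$
*iterations. Here $P=4+\kappa/2$ for every data set, and $P=\min(1/\gamma,\,4+\kappa/2)$ if the hypotheses take values in $[-1,1]$ and a convex combination of them has margin $\gamma>0$.*

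*Proof.* Use Theorem 5 and Lemma 7 with $S=4N$. $\square$

In the separable case, $\varepsilon=1/2$ gives a combination with no training error.

### 4.3 The Margin-LP Problem

Let $U\in[-1,1]^{N\times J}$, now of any rank. The Margin-LP Problem asks for the maximum $\rho^*$ of $\rho(\boldsymbol\alpha)=\min_nU_n\boldsymbol\alpha$ over the probability simplex. We put an Exp-Barrier on all of its inequality constraints:

$$E_\beta(\boldsymbol\alpha,\rho)=-\rho+\beta\sum_{n=1}^Ne^{(\rho-U_n\boldsymbol\alpha)/\beta}+\frac\beta J\sum_{j=1}^Je^{-4J\alpha_j/\beta},\qquad\sum_j\alpha_j=1 .$$

After eliminating $\alpha_J$, this has the form (1) with $J$ variables and a matrix of full rank. Let $\hat{\boldsymbol\alpha}$ denote the positive part of $\boldsymbol\alpha$, normalized to sum to one.

**Corollary 9.** *Let $0<\delta\le1$ and $\beta=\delta/(3+\ln N)$. Run Algorithm 1 on $E_\beta$ with $G=3$, starting from the uniform $\boldsymbol\alpha$ and $\rho=-1-\beta\ln N$. Within $O\big(J^2\beta^{-1}\log^2(J/\beta)\big)$ iterations it finds an iterate with $\rho(\hat{\boldsymbol\alpha})\ge\rho^*-\delta$.*

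*Proof.* Let $\nu=\sum_j\max(0,-\alpha_j)$ and $m=\min_nU_n\boldsymbol\alpha$. Then $\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|_1=2\nu$, so $m\le\rho(\hat{\boldsymbol\alpha})+2\nu$. From $e^y\ge\max(y,0)$ and $e^y-y\ge|y|$ we get

$$E_\beta\ge-m+|\rho-m|+4\nu\ge-\rho(\hat{\boldsymbol\alpha})+|\rho-m|+2\nu . \tag{13}$$

In particular $E^*\ge-1$. The starting value is at most 2, so $G=3$ is valid. On $\Omega$ we have $E_\beta\le11$, and (13) gives $\|\boldsymbol\alpha\|_1\le13$ and $|\rho|\le25$. Hence $R=O(J/\beta)$. The weights sum to $E_\beta+\rho\le36$.

Theorem 5 and Lemma 2, with $\varepsilon=\beta$, give an iterate with $E_\beta\le E^*+\beta$ within the stated time. Evaluating $E_\beta$ at an optimal $\boldsymbol\alpha$ and $\rho=\rho^*-\beta\ln N$ shows that $E^*\le-\rho^*+\beta(2+\ln N)$. The claim follows from (13). $\square$

Thus a single value of $\beta$ and unmodified Newton directions approximate the maximum margin in a number of iterations polynomial in $J$, $\ln N$ and $1/\delta$.

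## 5 Lower Bounds

The following bounds hold for step sizes chosen with full knowledge of the problem. In both examples $G$ equals the initial error.

### 5.1 The dimension

**Proposition 10.** *For every $J\ge4$ there are a function (1) with $J$ exponential terms and a starting point, with $P=1$ and with $R,S$ polynomial in $J$, such that the following holds. After at most $J/2$ Newton steps with arbitrary real step sizes that stay in $\Omega$, the error is at least $G/8$.*

*Proof.* Let $E(\boldsymbol\alpha)=\sum_j(e^{\alpha_j}-\alpha_j)$. Then
$$E-E^*=\sum_j(e^{\alpha_j}-1-\alpha_j),\qquad\Delta_j=e^{-\alpha_j}-1,\qquad\lambda^2=\sum_j(e^{\alpha_j}-2+e^{-\alpha_j}).$$
As $e^{-y}\ge1-y$, we can take $P=1$. Start at $\alpha^0_j=-ja$ with $a=20\ln J$, so that $G\le aJ^2$. Since $e^y-1-y\ge|y|-1$, we have $R\le8aJ^2$. Also $\sum_je^{\alpha_j}=E+\sum_j\alpha_j$ is polynomially bounded on $\Omega$.

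We claim that $|\alpha_i^k-\alpha_i^0|\le k/J$ for all $i\le J-k$. Suppose this holds for $k$, and let $j=J-k\ge2$. Then $\Delta_j\ge e^{ja-2}$, so staying in $\Omega$ requires $|t|\le Re^{2-ja}$. For $i<j$ we have $|\Delta_i|\le e^{(j-1)a+1}$. Hence $\alpha_i$ moves by at most $Re^{3-a}\le1/J$, which proves the claim.

After at most $J/2$ steps, the first $\lceil J/2\rceil$ coordinates therefore contribute at least $\sum_{i\le\lceil J/2\rceil}(ia-2)\ge aJ^2/8\ge G/8$ to the error. $\square$

On this example Algorithm 1 reaches error $G/16$ in $O(J\log J)$ iterations.

### 5.2 The factor $P$

**Proposition 11.** *For every sufficiently large integer $Q$ there are a function (1) in two variables with $2Q+1$ exponential terms and a starting point, with $P=O(Q)$ and $R,S=O(Q^2)$, such that the following holds. Newton's method with arbitrary step sizes in $[0,1]$ that stay in $\Omega$ needs at least a constant times $Q/\sqrt{\ln Q}$ steps to reach error $G/2$.*

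*Proof.* Let
$$E(x,y)=y+\sum_{n=-Q}^Qe^{nx-n^2/2-y},\qquad\psi(x)=\ln\sum_{n=-Q}^Qe^{nx-n^2/2},\qquad u=e^{\psi(x)-y}.$$
The function $\psi$ is even and convex, and $E-E^*=(\psi(x)-\psi(0))+(u-1-\ln u)$.

The number $\psi''(x)$ is the variance of $n$ under weights proportional to $e^{-(n-x)^2/2}$. For $|x|\le Q$, two adjacent integers in the range have weight at least $e^{-1/2}$. The total weight and the weighted sum of $(n-x)^2$ are bounded by absolute constants. So $c_1\le\psi''\le c_2$ on $[-Q,Q]$, for absolute constants $c_1,c_2>0$.

Start at $x_0=Q\sqrt{c_1/(4c_2)}$ and $u=1$. Then $G=\Theta(Q^2)$ and $3G<c_1Q^2/2$. On $\Omega$ we therefore have $|x|<Q$, and both $u$ and $|\ln u|$ are $O(Q^2)$. This gives $R,S=O(Q^2)$.

Solving the Newton equations yields
$$\psi'\Delta_x-\Delta_y=\frac1u-1,\qquad\Delta_x=-\frac{\psi'}{u\psi''},\qquad\lambda^2=\frac{(u-1)^2}u+\frac{\psi'^2}{u\psi''}.$$
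We have $u-1-\ln u\le\lambda^2$ and $\psi(x)-\psi(0)\le c_2x^2/2$. If $u\le Q$, then $\lambda^2\ge c_1^2x^2/(c_2Q)$. If $u>Q\ge2$, then $\lambda^2\ge Q/4\ge x^2/(4Q)$. So $P=O(Q)$.

A step of size $t$ from $(x,u)$ to $(x',u')$ within $\Omega$ satisfies
$$\ln u'\ge\ln u+t\Big(\frac1u-1\Big)+\frac{c_1}2(x'-x)^2 .$$
For $u\ge1$ and $0\le t\le1$, the first two terms on the right have a non-negative sum. By induction $u\ge1$ throughout, and $(x'-x)^2\le(2/c_1)\ln u'=O(\ln Q)$ in every step. Since $|\psi'|\le c_2Q$ on $[-Q,Q]$, reaching error $G/2$ requires $x$ to move by at least $G/(2c_2Q)=\Theta(Q)$. $\square$

On this example Algorithm 1 reaches error $G/2$ in $O(Q\log Q)$ iterations. Since $R=O(Q^2)$, the example also rules out, for these step sizes, any bound that is polynomial in $J$ and polylogarithmic in $R$ and $N$.

## 6 Conclusion

On the exponential barrier function of Boosting, the Newton direction does not have to be modified to obtain an iteration bound polynomial in the dimension and the diameter. A floor in the line search gives a bound nearly linear in each, where the previous bounds were exponential in the diameter. The same holds for unweighted logistic regression, with $O(N)$ additional iterations.

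The result concerns the Newton direction. Methods that change the direction, including interior point methods, have better worst-case guarantees. We have shown that $J$ and $P$ are each necessary, but we do not know whether their product is. We also do not know whether some step size rule achieves a bound polynomial in $N$ and the bit size of the data.

## A Extensions

### A.1 Losses that satisfy only (A1)

Condition (A2) need not hold with a useful common limit for logistic terms with very small example weights, since a step may pass through the whole region where such a term is curved. One can then stop inside that region, at the price of a factor $R^2$.

Assume that $\Omega$ is bounded and that $R$ is a known upper bound on its diameter. Change Algorithm 1 in three places:

- Set $b_{-1}=G/(40K)$.
- In line 2, use $10^{-8}\lambda^2/(KR^2)$.
- In a blocked iteration, after finding $t$ in line 4, step to a $\tau\in[0,t]$ with $t^2\Delta^\top H(\boldsymbol\alpha^k+\tau\Delta)\Delta\ge b_k$.

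Such a $\tau$ exists by Taylor's theorem, because $B(t)\ge b_k$.

**Corollary 12.** *Assume only that the $\ell_n$ are $C^3$, have $\ell_n''>0$ and satisfy (A1). Let $0<\varepsilon\le G$ and $K=JL$, where $L$ satisfies (10) with $P=D=R$. Then the modified algorithm reaches error $\varepsilon$ within $2\cdot10^8JR^3L\ln(2G/\varepsilon)$ iterations.*

*Proof.* Repeat the proof of Theorem 5, with $70R^2$ in place of $70$ in the definitions of $\mathbf a^k$ and $\mathbf a'$. In Step 1 the bound on $\sum_na_n^k$ grows by a factor $R^4$. This replaces $\frac32\ln Z$ in (11) by $3\ln Z$, which (10) still covers.

In Step 2 the additional factor $R^2$ in $\eta^2$ is cancelled by the smaller budget. The estimate for regular iterations and the bound on $\eta\sqrt K$ for blocked ones are thus unchanged. In a blocked iteration we keep $\mathbf d=t\Delta$, although the step taken is $\tau\Delta$. Both end points lie in $\Omega$, since $B(\tau)\le B(t)\le2b$. We still have $a_n'\ge a_ne^{-|x_n|}$. As $|x_n|\le R$,
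$$q_{\mathbf a'}(\mathbf d)\ge\frac{70R^2}b\sum_nw_n^{k+1}\frac{x_n^2}{R^2}\ge70 ,$$
so Lemma 4(ii) applies. In Step 3, $P$ is replaced by $PR^2=R^3$, and the term $2G/\bar b$ is absent. $\square$

## References

[1] D. Adil, B. Bullins, and S. Sachdeva. Unifying width-reduced methods for quasi-self-concordant optimization. In *NeurIPS*, 2021.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[3] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

[5] P. Christiano, J.A. Kelner, A. Mądry, D.A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

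[6] M.B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *FOCS*, 2017.

[7] R. Cominetti and J.-P. Dussault. A stable exponential penalty algorithm with superlinear convergence. *J.O.T.A.*, 83(2), 1994.

[8] N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

[9] F. Ekbatani, B. Natura, and L.A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*. Cambridge University Press, 2022.

[10] Y. Freund and R.E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[11] L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, 23(4):707–716, 1986.

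[12] S. Hanzely, F. Abdukhakimov, and M. Takáč. Newton method revisited: Global convergence rates up to $O(k^{-3})$ for stepsize schedules and linesearch procedures. arXiv:2405.18926, 2024.

[13] F. Jarre and Ph.L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, 158:23–34, 2016.

[14] S.P. Karimireddy, S.U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[15] J. Kivinen and M. Warmuth. Boosting as entropy projection. In *COLT*, 1999.

[16] U. Marteau-Ferey, F. Bach, and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In *NeurIPS*, 2019.

[17] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] G. Rätsch, M. Warmuth, S. Mika, T. Onoda, S. Lemm, and K.-R. Müller. Barrier Boosting. In *COLT*, 2000.

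[19] B. Shea and M. Schmidt. Greedy Newton: Newton's method with exact line search. arXiv:2401.06809, 2024.

[20] T. Sun and Q. Tran-Dinh. Generalized self-concordant functions: A recipe for Newton-type methods. arXiv:1703.04599, 2017.

[21] P.M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
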